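# How Long Must a Regime Last? An Exact Persistence Threshold for Generic Causal Identification in Discrete Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from non-stationary time series often assumes that mechanisms change independently and that every regime lasts at least $d$ steps. We determine how large $d$ must be. We consider many finite recordings of a finite-valued process with maximum lag $\tau\ge2$, positive mechanisms, exogenous initial values, hidden changepoints, and no bound on the number of regimes. If $d\ge\tau+2$, recordings of $(\tau+1)^2+1$ steps identify the whole window causal graph for almost all parameters, provided every instantaneous edge has an endpoint whose mechanism varies between recordings. If $d\le\tau+1$, then at every finite length there is an open set of distributions that every causal order can generate. When all recordings share their changepoints, the threshold drops to exactly $\tau+1$. For a single unending series, an open set of seasonal models remains unidentifiable when $d\le\tau$. When $d\ge\tau+2$, a description length score recovers the instantaneous graph of almost every model with independent Markov switching, without estimating any changepoint.

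## Introduction

Changes in a system can reveal causal directions that stationary data leave open. If rainfall drives soil moisture within one sampling interval, the process that produces rain and the response of the soil may vary for unrelated reasons. The two conditional distributions of the reverse factorization then tend to vary together. This principle of *independent changes* underlies much of causal discovery from heterogeneous data (Huang et al. 2020; Guo et al. 2023).

In a time series, we rarely know when the changes occur. A second assumption, *persistence*, therefore asks that a mechanism stay fixed for at least $d$ steps. SpaceTime (Mameche et al. 2025) combines both assumptions to learn a graph, changepoints, and partitions of the data by minimum description length (MDL). Its consistency theorem needs enough data from each context and regime to learn the mechanism there, and its experiments use $d=30$ at lag $\tau=2$. This leaves open which value of $d$ the problem itself requires.

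One might expect a small constant, since without lags two observations per environment suffice (Guo et al. 2023). Feedback changes the answer. When soil moisture also affects later rainfall, each variable carries information about every hidden mechanism, and the conditional independences behind that result disappear. We show that a wrong causal order can then imitate the right one exactly, unless regimes outlast the memory of the system.

**Contributions.** For finite-valued processes with positive mechanisms and $\tau\ge2$, we find the exact persistence at which independent changes identify the graph for almost all parameters.

| Data | Fails on an open set | Succeeds generically |
|---|---|---|
| Many finite recordings, changepoints may differ | $d\le\tau+1$ | $d\ge\tau+2$ |
| Many finite recordings, changepoints shared | $d\le\tau$ | $d\ge\tau+1$ |
| One unending series, instantaneous edges | $d\le\tau$ (seasonal models) | $d\ge\tau+2$ (Markov switching) |

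The positive results require variation at an endpoint of each instantaneous edge. They rest on an identity that holds wherever the changepoints lie, and those for finite recordings extend to additive Gaussian noise. The negative results concern complete graphs with many regimes and weak instantaneous effects. For finite recordings, they show that below the threshold independent changes impose no equality constraint on the data at all.

## Related Work

Orienting edges from changes goes back at least to Tian and Pearl (2001). Later work uses known environments or a time index as a proxy for the mechanisms (Huang et al. 2020; Perry et al. 2022). Closest to us are the causal de Finetti results of Guo et al. (2023), which Reizinger et al. (2024) extend to variation in only one of two mechanisms. They assume exchangeable observations in known groups, and so cover neither lags nor hidden changepoints.

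For hidden regimes, Saggioro et al. (2020) and Mameche et al. (2025) alternate between learning regimes and graphs, whereas Rabel and Runge (2025) test for regime-specific edges without reconstructing regimes. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify switching models under Gaussian or exponential-family conditions. The latter allow instantaneous effects, which they orient up to Markov equivalence or through functional restrictions. To our knowledge, no earlier work determines the persistence needed for orientation.

Several of our tools are classical. Paths with equal transition counts have equal probability under a mixture of Markov chains (Diaconis and Freedman 1980). Constraints on products of conditionals appear in Robins (1986), and polynomial genericity arguments in Meek (1995). Our sharp lower bound uses a theorem of Karhumäki, Saarela, and Zamboni (2013) on Sturmian words.

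## Theoretical Framework

### Problem Setting

We observe $m\ge2$ variables. Variable $X_{(i)}$ takes values in a finite set $A_i\supseteq\{0,1\}$, and $x_{i,t}$ is its value at time $t$. The joint state $x_t$ lies in $Z=\prod_iA_i$. We fix a maximum lag $\tau\ge2$ and call $w_t=(x_{t-\tau},\dots,x_{t-1})$ the *window* at time $t$.

A recording consists of an initial window $w_1$ followed by $x_1,\dots,x_n$. The initial window has full support and is independent of the mechanisms. In the limit of many independent recordings, we know the conditional law $P(x_1,\dots,x_n\mid w_1)$.

### Causal Model

**Definition 1 (Window Causal Graph).** A window causal graph $\mathcal G$ is a set of edges $X_{(j),t-s}\to X_{(i),t}$ with $0\le s\le\tau$, whose *instantaneous* edges ($s=0$) form a DAG. For an ordering $\pi$ of the variables, $\mathcal G_\pi$ contains all lagged edges and all instantaneous edges that agree with $\pi$.

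A *mechanism* for $X_{(i)}$ is a strictly positive table $\theta(x\mid\mathrm{pa})$ of conditional probabilities given its parents.

**Definition 2 (Persistence).** A changepoint of a sequence $\theta_1,\theta_2,\dots$ is a time $t$ with $\theta_t\ne\theta_{t+1}$. The sequence is *$d$-persistent* if any two changepoints are at least $d$ apart.

The first and last regimes of a recording may thus be cut short.

**Assumption 1 (Independent and Persistent Changes).** In each recording, every variable independently draws a random $d$-persistent sequence of mechanisms $(\theta_{i,t})_t$, so that

$$P(x_1,\dots,x_n\mid w_1)=\prod_{i=1}^m\mathbb E\Big[\prod_{t=1}^n\theta_{i,t}(x_{i,t}\mid\mathrm{pa}_{i,t})\Big].\tag{1}$$

We write $\mathcal M_d(\mathcal G)$ for the set of all such laws, with no further restriction on the random sequences. The submodel $\mathcal M^{\rm sh}_d(\mathcal G)$ has *shared changepoints*, as in SpaceTime: some deterministic, unknown set of times, pairwise at least $d$ apart, contains all changepoints.

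To speak of almost all parameters, we give the true process a finite description.

**Definition 3 (Design).** A design assigns to each variable a finite list of *contexts*, each a $d$-persistent sequence of $n$ regime labels. Its parameters are, for each variable, positive probabilities for the contexts and one mechanism per label. The design is *varying* if every instantaneous edge has an endpoint with two contexts that share no label. It has shared changepoints if its label sequences do.

**Definition 4 (Identification).** A law $P\in\mathcal M_d(\mathcal G)$ *identifies* $\mathcal G$ if $P\in\mathcal M_d(\mathcal H)$ implies $\mathcal G\subseteq\mathcal H$. Identification within $\mathcal M^{\rm sh}_d$ is defined in the same way.

In that case $\mathcal G$ is the unique minimal graph that explains $P$, even though competing models may use arbitrarily many regimes. Some parameters must be excluded, for instance those at which no mechanism actually changes.

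## Causal Discovery with Short Regimes

We state the results here and prove them in the Appendix.

### The Persistence Threshold

**Theorem 1 (Hidden Changepoints).** *Let $\tau\ge2$.*

*(a) Let $d\ge\tau+2$ and $n\ge(\tau+1)^2+1$. For every graph $\mathcal G$, every varying design, and Lebesgue-almost all parameters, $P$ identifies $\mathcal G$.*

*(b) Let $d\le\tau+1$ and let $n\ge1$ be finite. Then $\bigcap_\pi\mathcal M_d(\mathcal G_\pi)$ has nonempty interior in the set of all conditional laws. Moreover, each $\mathcal G_\pi$ has a varying design and a nonempty open set of parameters whose laws lie in this intersection.*

The idea behind (a) is as follows. Suppose that $X_{(i)}$ precedes $X_{(j)}$ in the causal order, and place a single pulse of $X_{(j)}$ in an otherwise constant series. The mechanism of $X_{(i)}$ sees the pulse for $\tau$ steps. Delaying the pulse by one step only permutes the inputs of this mechanism within an interval of length $\tau+1$. Its factor in (1) is therefore unaffected unless a changepoint falls in that interval. We place $\tau+1$ such intervals side by side. Changepoints that are $\tau+2$ apart cannot hit them all, so an alternating sum over the delays vanishes.

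Part (b) has to exclude every other possible constraint. A set with interior satisfies no nontrivial polynomial identity, so in particular no conditional independence is available. The case $d=\tau+1$ is delicate, because a regime of that length does impose constraints once its position is fixed. We show that none of them survives when the position is random. The next result confirms that this distinction matters.

**Theorem 2 (Shared Changepoints).** *Let $\tau\ge2$, and restrict models and designs to shared changepoints. Then the conclusion of Theorem 1(a) holds for $d\ge\tau+1$ and $n\ge2\tau+2$. The conclusion of Theorem 1(b) holds for $d\le\tau$ and every finite $n$.*

At $\tau=2$, the thresholds are thus four and three steps. The positive results also cover the kind of mechanisms that SpaceTime fits.

**Corollary 1 (Additive Gaussian Noise).** *Let the variables be real-valued. Let the true and the competing models have finitely many contexts and mechanisms $\mathcal N(f(\mathrm{pa}),\sigma^2)$, with $f$ bounded and continuous and $\sigma>0$. Then the positive parts of Theorems 1 and 2 hold on an open dense set of parameters, where functions carry the supremum norm.*

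### A Single Long Series

The open sets above depend on $n$. For $d\le\tau$, the ambiguity can also last forever. In a *seasonal design*, time is divided into years of equal length and each variable draws a fresh context every year. All concatenations of contexts must be $d$-persistent.

**Theorem 3 (Unending Series).** *Let $\tau\ge2$ and $d\le\tau$. Each $\mathcal G_\pi$ has a seasonal design and a nonempty open set of parameters for which the law of the entire infinite series lies in $\mathcal M_d(\mathcal G_{\pi'})$ for every ordering $\pi'$. The competing models need only finitely many regimes.*

### MDL without Changepoint Detection

Above the threshold, one series suffices. A *switching chain* with $K\ge2$ regimes and minimum duration $d$ has states $(k,a)$, with regime $1\le k\le K$ and age $1\le a\le d$. For $a<d$ it moves from $(k,a)$ to $(k,a+1)$. From $(k,d)$ it moves to $(k',1)$ with probability $\Gamma_{kk'}$ for $k'\ne k$, and otherwise stays. Here $\Gamma$ is a positive stochastic matrix, and each regime has its own mechanism.

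We score an instantaneous DAG $H$ by a mixture over all segmentations, in the manner of codes for piecewise stationary sources (Willems 1996). For variable $i$, draw $K\ge2$ and $d\ge\tau+2$ with probability $2^{-(K-1)}2^{-(d-\tau-1)}$. Draw $\Gamma$, the initial state, and the mechanisms uniformly, and run the chain. For a series of length $T$, let

$$M_{i,H}=\mathbb E\prod_{t=1}^T\theta_t\big(x_{i,t}\mid w_t,\mathrm{pa}^H_{i,t}\big),\qquad L(H)=|H|\sqrt T-\sum_i\log M_{i,H},$$

where $|H|$ is the number of edges.

**Theorem 4 (Consistency).** *Let the mechanisms of a finite-valued process with graph $\mathcal G$ follow independent switching chains, each with at least two regimes and minimum duration at least $\tau+2$. The joint law of the initial states and the initial window may be arbitrary. Let $G_0$ be the instantaneous part of $\mathcal G$. For Lebesgue-almost all switching matrices and mechanisms there is $c>0$ such that, almost surely for all large $T$, the DAG $G_0$ is the unique minimizer of $L$, and*

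$$L(H)-L(G_0)\ge cT\quad\text{whenever }G_0\not\subseteq H .$$

Regime lengths need not grow with $T$. The theorem concerns the minimizer of the score and makes no claim about the cost of computing it.

## Conclusion

For finite recordings of finite-valued series with lag $\tau\ge2$, independent changes generically identify the causal graph of every varying design exactly when regimes last at least $\tau+2$ steps. Shared changepoints lower this by one. Persistence is therefore part of what makes causal direction identifiable, and the amount required depends on neither the number of variables nor the number of regimes.

Our lower bounds leave room for identifying particular models with shorter regimes, for example under sparsity or functional restrictions. We have not settled whether Theorem 3 extends to $d=\tau+1$, and we give no lower bound for continuous variables. The identity behind the positive results involves rare paths, so finding statistically efficient tests is a natural next step.

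## References

- Balsells-Rodas, C.; Matsui, T.; Mediano, P.; Wang, Y.; Li, Y. 2026. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Barron, A.; Cover, T. 1991. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37.
- Diaconis, P.; Freedman, D. 1980. De Finetti's theorem for Markov chains. *Ann. Probab.* 8.
- Guo, S.; Tóth, V.; Schölkopf, B.; Huszár, F. 2023. Causal de Finetti. *NeurIPS*.
- Huang, B.; et al. 2020. Causal discovery from heterogeneous/nonstationary data. *JMLR* 21.
- Hulsman, R.; Balsells-Rodas, C.; Magliacane, S. 2026. Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*.
- Karhumäki, J.; Saarela, A.; Zamboni, L. 2013. On a generalization of Abelian equivalence and complexity of infinite words. *J. Combin. Theory A* 120. arXiv:1301.5104.
- Mameche, S.; Cornanguer, L.; Ninad, U.; Vreeken, J. 2025. SpaceTime: Causal discovery from non-stationary time series. *AAAI*.
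- Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Perry, R.; von Kügelgen, J.; Schölkopf, B. 2022. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*.
- Rabel, M.; Runge, J. 2025. Context-specific causal graph discovery with unobserved contexts. arXiv:2511.21537.
- Reizinger, P.; Guo, S.; Huszár, F.; Schölkopf, B.; Brendel, W. 2024. Identifiable exchangeable mechanisms for causal structure and representation learning. arXiv:2406.14302.
- Robins, J. 1986. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.
- Saggioro, E.; de Wiljes, J.; Kretschmer, M.; Runge, J. 2020. Reconstructing regime-dependent causal relationships from observational time series. *Chaos* 30.
- Tian, J.; Pearl, J. 2001. Causal discovery from changes. *UAI*.
- Willems, F. 1996. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inf. Theory* 42.

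## Appendix

### A. The Swap Identity

Fix an ordering $\pi$ and a variable $i$. Let $r_t$ collect the values at time $t$ of the variables that precede $i$. The *history* at time $t$ is the word $h_t=x_{1-\tau}\cdots x_{t-1}$ over $Z$. For a positive law $P$, define

$$Q_i^\pi(x)=\prod_{t=1}^nP(x_{i,t}\mid h_t,r_t).$$

By the chain rule, $P=\prod_iQ_i^\pi$.

**Lemma 1.** *If $P\in\mathcal M_d(\mathcal H)$ and $\pi$ is a topological order of $\mathcal H$, then $Q_i^\pi$ is the $i$-th factor in (1). Conditionally on any history, the future again has the form (1), with $d$-persistent sequences.*

*Proof.* List the observations by time and then by $\pi$. Summing them out from the end shows that the probability of any initial segment is (1), with each product truncated to that segment. Appending $x_{i,t}$ changes only the $i$-th expectation, so the conditionals in $Q_i^\pi$ telescope. Conditioning on a history reweights the law of each sequence by its own likelihood, which preserves independence and persistence. ∎

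Let $i$ precede $j$ in $\pi$. Fix $s_1\ge1$ and $q\ge1$. For $1\le k\le q$, set $s_k=s_1+(k-1)(\tau+1)$ and $I_k=[s_k+1,s_k+\tau+1]$, and assume $I_q\subseteq[1,n]$. For $\sigma\in\{0,1\}^q$, let $x^\sigma$ be the path that is zero everywhere, including its initial window, except for *pulses* $x_{j,s_k+\sigma_k}=1$. Define

$$\Delta(P)=\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_q}\,Q_i^\pi(x^\sigma).\tag{2}$$

**Lemma 2.** *Let $P\in\mathcal M_d(\mathcal H)$, with $\pi$ a topological order of $\mathcal H$.*

*(i) If $d\ge\tau+2$, then $\Delta(P)=0$ for $s_1=1$ and $q=\tau+1$.*

*(ii) If $d\ge\tau+1$ and changepoints are shared, then $\Delta(P)=0$ for $q=1$ and some $s_1\in[1,\tau+1]$.*

*Proof.* Fix a realization $\theta$ of the sequence of variable $i$. Since $j$ is not an instantaneous parent of $i$, the $k$-th pulse enters the inputs of $\theta_t$ only for $t\in I_k$. Along $x^\sigma$ we therefore have

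$$\prod_t\theta_t(0\mid\mathrm{pa}_{i,t})=C\prod_kg_k(\sigma_k),$$

where $g_k$ is the product over $I_k$ and $C$ does not depend on $\sigma$. By Lemma 1,

$$\Delta(P)=\mathbb E\Big[C\prod_k\big(g_k(0)-g_k(1)\big)\Big].$$

For either value of $\sigma_k$, the windows on $I_k$ show the pulse once at each lag $1,\dots,\tau$, and once not at all. So $g_k(0)=g_k(1)$ if $\theta$ is constant on $I_k$. It remains to find such a $k$.

(i) Otherwise there is a changepoint $c_k\in[s_k+1,s_k+\tau]$ for every $k$. Then

$$\tau d\le c_{\tau+1}-c_1\le\tau(\tau+1)+\tau-1<\tau(\tau+2),$$

a contradiction.

(ii) If the shared set of times misses $[2,\tau+1]$, take $s_1=1$. Otherwise take for $s_1$ its element in that interval. ∎

### B. Identifiability

Let $a_t^\sigma$ be the number of pulses strictly before $t$. It depends on $\sigma$ only at the times $t=s_k+1$, where it equals $k-\sigma_k$. Hence, for any positive functions $\varphi_t$,

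$$\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_q}\prod_{t=1}^n\varphi_t(a_t^\sigma)=C'\prod_{k=1}^q\big(\varphi_{s_k+1}(k)-\varphi_{s_k+1}(k-1)\big),\qquad C'>0.\tag{3}$$

**Proof of the positive parts of Theorems 1 and 2.** There are finitely many graphs, so fix $\mathcal H\not\supseteq\mathcal G$. Choose a topological order $\pi$ of $\mathcal H$ and an edge $X_{(j),t-s}\to X_{(i),t}$ of $\mathcal G$ that $\mathcal H$ lacks. The quantities below are rational functions of the true parameters. Such a function is nonzero almost everywhere once it is nonzero at one point. At that point some context probabilities may be zero, since all denominators remain positive.

*Case 1: $s\ge1$, or $j$ precedes $i$.* Then $x_{j,1-s}$ is part of $(w_1,r_1)$. Let $\Delta'(P)$ be the change in $P(x_{i,1}=0\mid w_1,r_1)$ when this entry goes from $0$ to $1$ and all other entries are zero. By Lemma 1, $\Delta'$ vanishes on $\mathcal M_d(\mathcal H)$. Now give variable $i$ the same mechanism under all labels, with

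$$\theta_i(0\mid\mathrm{pa})=\alpha+\beta\,\mathbf 1\{x_{j,t-s}=1\},\qquad\beta\ne0,\tag{4}$$

and make all other mechanisms uniform. Then $\Delta'=\beta\ne0$.

*Case 2: $s=0$ and $i$ precedes $j$.* By Lemma 2, it suffices to find parameters at which (2) is nonzero for every admissible $s_1$ and $q$. One endpoint of the edge has two contexts without a common label. Give each of them probability $\frac12$ and a mechanism that is constant in time. Give the other endpoint a single mechanism, make all remaining variables uniform, and use no lags. Given a fair coin $\pm$, the pairs $(x_{j,t},x_{i,t})$ are then i.i.d. with a law $p_\pm$. We arrange that

$$\frac{p_+(1,0)}{p_-(1,0)}\ne\frac{p_+(0,0)}{p_-(0,0)},\qquad p_+(x_i=0)\ne p_-(x_i=0).\tag{5}$$

If $j$ varies, let its two mechanisms give different probabilities to $1$ and spread the rest evenly, and use (4) for $i$. If $i$ varies, make $j$ uniform and let the two values of $\theta_i(0\mid x_j)$ differ exactly at $x_j=1$.

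Along $x^\sigma$, the factor of $Q_i^\pi$ at time $t$ is

$$\frac{\Lambda_t\,p_+(x_i=0)+p_-(x_i=0)}{\Lambda_t+1},$$

where $\Lambda_t$ is the likelihood ratio of the history. By (5), this factor is an injective function of $\Lambda_t$, and $\Lambda_t$ is an injective function of $a_t^\sigma$. So (3) gives $\Delta\ne0$. ∎

**Proof of Corollary 1.** Because the means are bounded, all joint and marginal densities given $w_1$ are positive and continuous. The law thus determines $Q_i^\pi$ pointwise, and Lemmas 1 and 2 hold for densities. By dominated convergence, $\Delta$ and $\Delta'$ are continuous in the parameters and real-analytic along line segments. The parameter set is convex, so one nonzero value gives an open dense set of nonzero values.

Put $g=1+\tanh$, and make all unspecified variables standard normal. In Case 1, take $X_{(i)}\sim\mathcal N(g(x_{j,t-s}),1)$. In Case 2, if $j$ varies, take $X_{(j)}\sim\mathcal N(\pm1,1)$ and $X_{(i)}\sim\mathcal N(g(x_j),1)$. If $i$ varies, let its two mechanisms be $\mathcal N(g(x_j),1)$ and $\mathcal N(0,1)$. Both choices satisfy (5), because $e^{-g^2/2}$ is strictly decreasing and less than one. ∎

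### C. A Criterion for Non-Identifiability

A *schedule* declares the first $t_0\ge0$ times *quiet* and partitions $[t_0+1,n]$ into intervals, called *blocks*. A sequence of mechanisms *follows* the schedule if it is uniform at quiet times and constant on blocks. Quiet times are needed only for Theorem 3.

A history at time $t$ contains the windows $w_1,\dots,w_t$. Its *profile* under a schedule lists, for each block $B$, the multiset $\{w_s:s\in B,\ s\le t\}$.

**Definition 5 (Isolating Family).** A family $\mathcal S$ of schedules is *isolating* if the following holds for every $t\le n$ and every nonempty set $S$ of histories at time $t$. Under some schedule in $\mathcal S$ with $t_0<t$, some member of $S$ has a profile that no other member of $S$ has.

Fix $\pi$ and $i$. For a history $h$ at a time $t\le n$, a value $r$ of the variables preceding $i$, and $x\in A_i\setminus\{0\}$, put

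$$\psi_{h,r,x}(\theta)=\theta_t(x\mid w_t,r)\prod_{s=1}^{t-1}\theta_s(x_{i,s}\mid w_s,r_s).$$

Let $\Psi(\theta)$ be the vector of all these numbers. For a positive law $P$, let $\kappa_i^\pi(P)$ be the same vector, formed from the conditionals $P(\cdot\mid h_s,r_s)$ in place of $\theta_s$. It depends continuously on $P$.

If $\kappa_i^\pi(P)=\mathbb E\,\Psi(\theta)$ for a random sequence $\theta$, then normalization and induction on $t$ extend the equality to $x=0$. Hence $Q_i^\pi=\mathbb E\prod_t\theta_t$. To write $P$ in the form (1), it therefore suffices to write each $\kappa_i^\pi(P)$ as a convex combination of vectors $\Psi(\theta)$.

We call a sequence *lag-only* if it ignores $r$, and then write $\psi_{h,x}$.

**Lemma 3.** *Let $\mathcal S$ be isolating. Suppose that, for each schedule in $\mathcal S$, the sum $\sum c_{h,x}\psi_{h,x}$ is constant on the lag-only sequences that follow it. Then $c=0$.*

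*Proof.* Suppose $c\neq0$. Let $t$ be the largest time with a nonzero coefficient, and let $S$ be the set of histories at time $t$ that carry one. Choose a schedule with $t_0<t$ that isolates some $h^*\in S$.

The sum is a polynomial in the free variables $\theta^B(x\mid w)$, for blocks $B$ and $x\ne0$. We group these variables by the pair $(B,w)$. Each factor of $\psi_{h,x}$ at a non-quiet time is a nonconstant affine function of one group. For $h\in S$, the polynomial $\psi_{h,x}$ thus has degree $t-t_0$. Its top-degree part is homogeneous in each group, with degrees given by the profile of $h$. Earlier histories contribute smaller total degree.

The component of the sum whose degrees are the profile of $h^*$ therefore comes from $h^*$ alone. It is a product of nonzero linear forms, the last of which is $\sum_xc_{h^*,x}\theta_t(x\mid w_t)$. So the sum is not constant. ∎

**Lemma 4.** *Let $\mathcal S$ be isolating. There is a law $P^0$ of the form (1), built from finitely many lag-only sequences that follow schedules in $\mathcal S$, with the following property. For all $\pi$ and $i$, the vector $\kappa_i^\pi(P^0)$ is an interior point of the convex hull of finitely many $\Psi(\theta)$, where each $\theta$ is a sequence for $\mathcal G_\pi$ that follows a schedule in $\mathcal S$.*

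*Proof.* For each variable, draw a schedule uniformly from $\mathcal S$, and then a lag-only mechanism uniformly for each block. Let $P^0$ be the resulting law. The mean of a bounded random vector lies in the convex hull of its values, so finitely many sequences give the same law. As there are no instantaneous effects, Lemma 1 gives $\kappa_i^\pi(P^0)=\mathbb E\,\Psi(\theta)$ for every $\pi$.

Let $\mathcal C$ be the convex hull of $\Psi(\theta)$ over all sequences for $\mathcal G_\pi$ that follow a schedule in $\mathcal S$. Suppose that $\kappa_i^\pi(P^0)$ is not interior to $\mathcal C$. Then there is a function

$$f=c_0+\sum c_{h,r,x}\psi_{h,r,x},\qquad (c_{h,r,x})\ne0,$$

that is nonnegative on all these sequences and has mean zero under our draw. By continuity, $f$ vanishes on all the lag-only ones. Lemma 3 gives

$$\sum_rc_{h,r,x}=0\quad\text{for all }h,x.\tag{6}$$

Each lag-only sequence minimizes $f$ over the open set of sequences that follow its schedule, so all derivatives of $f$ vanish there. Fix $r_0$. At the non-quiet times, differentiate in the direction that changes $\theta_t(x\mid w,r)$ at rate $\mathbf 1\{r=r_0\}\,\theta_t(x\mid w)$ for $x\ne0$.

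The terms in which the derivative falls on a factor with $s<t$ cancel by (6). What remains is $\sum c_{h,r_0,x}\psi_{h,x}=0$, summed over histories at non-quiet times. Histories at quiet times would contribute only constants, so Lemma 3 gives $c_{h,r_0,x}=0$ for all $h$ and $x$. Since $r_0$ was arbitrary, this is a contradiction.

Finally, an interior point of $\mathcal C$ is interior to a simplex in $\mathcal C$, whose vertices are finite convex combinations of vectors $\Psi(\theta)$. ∎

### D. Three Isolating Families

We read a history as a walk in the de Bruijn graph. Its vertices are the words of length $\tau-1$ over $Z$, and each window is an edge from its prefix to its suffix. Edge $w_s$ leads from $v_{s-1}$ to $v_s$. A *cut* at $g$ separates $w_g$ from $w_{g+1}$. We write $\bar u$ for the reversal of a word $u$, and use three facts.

**(W1)** By counting in- and out-degrees, the edge multiset of a walk determines whether the walk is closed. If it is not closed, the multiset determines both endpoints. In either case, the multiset and one endpoint determine the other.

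**(W2)** A walk of length at most $\tau$ is determined by its multiset and one endpoint. Indeed, its word has at most $2\tau-1$ letters, and the endpoints fix all but at most one. The multiset of last letters of the edges fixes the remaining one.

**(W3)** Two distinct walks of length $\tau+1$ with the same multiset and the same start spell $u\,ab\,\bar u$ and $u\,ba\,\bar u$, where $a\ne b$ are letters. Both words are factors of one Sturmian word over $\{a,b\}$ (Karhumäki, Saarela, and Zamboni 2013, Lemma 2.3 and Theorem 2.6 of the arXiv version). Sturmian words are *balanced*, so they never contain both $aya$ and $byb$ for a word $y$.

**Proposition 1.** *The single schedule with $t_0=0$ and cuts at $1,1+\tau,1+2\tau,\dots$ is isolating.*

*Proof.* The first block reveals $w_1$. By (W2), the profile then determines the history block by block. ∎

For longer blocks the profile no longer determines the history, and we must adapt the cuts to it. Let $\mathrm{per}(v)$ be the least period of a word $v$, so $\mathrm{per}(v)\le|v|$. Call an edge $xv$ into the vertex $v$ *regular* if $\mathrm{per}(xv)=\mathrm{per}(v)$. Since $\tau\ge2$, each vertex $v$ has exactly one regular incoming edge, obtained by taking for $x$ the letter of $v$ at position $\mathrm{per}(v)$.

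**Lemma 5.** *In (W3), name the letters so that $a\bar u$ is regular. Then $ua$ is regular.*

*Proof.* Let $e=a\bar u$ and $p=\mathrm{per}(e)\le\tau-1$. Write $e=e'x$ with $x$ a letter. By reversal, we must show that $\mathrm{per}(e')=p$. Suppose that $\mathrm{per}(e')=p'<p$.

Then $e'$ has a nonempty prefix $ay$, of length $\tau-1-p'$, that is also its suffix. Let $x'$ be the letter after this prefix. As $e$ does not have period $p'$, we have $x'\ne x$. Now $ayx$ is a suffix of $a\bar u$, and $byx'$ is a prefix of $b\bar u$. Balance forces $x=b$ and $x'=a$.

The prefix of $e$ of length $\tau-p\ge1$ is also a suffix of $e$. It begins with $a$ and ends with $b$, so it has the form $ay'b$. The word $ay'$ is a suffix of $e'$ shorter than $ay$, and hence a suffix of $ay$. Thus $ay'a$ occurs in the prefix $aya$ of $a\bar u$. But $by'b$ is a prefix of $b\bar u$, which contradicts balance. ∎

**Proposition 2.** *The family of all schedules with $t_0=0$ whose cuts are at least $\tau+1$ apart is isolating.*

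*Proof.* Order the edges so that the regular ones come first. Compare walks of equal length at the last position where they differ. Call a walk *minimal* if it is the least walk with its multiset and endpoints. Then the following hold.

1. Walks of length at most $\tau$ are minimal, by (W2).
2. A minimal walk followed by a regular edge is minimal. A competitor either ends in a different, and thus larger, edge into the same vertex, or ends in the same edge, which we can remove.
3. A non-minimal walk of length $\tau+1$ spells $u\,ab\,\bar u$ with $a\bar u$ regular, by (W3). Its first edge is regular, by Lemma 5.

Let $h$ be the largest member of a nonempty set $S$ of histories at time $t$. We will choose cuts so that $h$ is minimal on every block and the multiset of its first block determines that block's endpoints. This suffices. By (W1), any history with the same profile passes through the same vertices at all cuts. It is then at least as large as $h$, so it equals $h$ or lies outside $S$.

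Call a position $g$ *bad* if $g+\tau+1\le t$ and the walk $w_{g+1}\cdots w_{g+\tau+1}$ of $h$ is not minimal.

*Later cuts.* After a cut at a position $g$ that is not bad, cut at the first position $g'\ge g+\tau+1$ that is not bad. Stop once $t$ is reached. If this block contains at most $\tau$ edges of $h$, it is minimal by item 1. Otherwise its first $\tau+1$ edges form a minimal walk. Every further edge directly follows a bad position and is regular by item 3. So the block is minimal by item 2.

*The first cut.* If position $1$ is not bad, cut there. Otherwise $w_2\cdots w_{\tau+2}$ spells $u\,ab\,\bar u$, with $v_1=u$ and $a\bar u$ regular.

We claim that position $2$ is then not bad. The vertex $v_2$ has reversal $\bar v_2=a\,\bar u_1\cdots\bar u_{\tau-2}$, and it is followed in $h$ by the letters $b\,\bar u_1\bar u_2\cdots\bar u_{\tau-1}$. If $2$ were bad, item 3 would give three things: $\bar u_1=a$, the word $\bar u_2\cdots\bar u_{\tau-1}$ is a prefix of $\bar v_2$, and $b\bar v_2$ is regular. The first two force $\bar u=\bar v_2=a^{\tau-1}$. But $ba^{\tau-1}$ is not regular, which proves the claim.

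We cut at $2$ unless the multiset $\{w_1,w_2\}$ fails to determine the endpoints. That happens only if $v_0=v_2\ne v_1$. In this case $ua$ alternates between $a$ and $b$. Since $ua$ is regular and the two-letter word $ba$ is not, we have $\tau\ge3$. Also $v_3=u$, and the next letter of $h$ is $\bar u_1=b$. If position $3$ were bad, item 3 would make $b\bar u$ regular, whereas the regular edge into $\bar u$ is $a\bar u$. So we cut at $3$. The first block is minimal by item 1, and it is not closed because $v_3=v_1\ne v_0$. ∎

**Proposition 3.** *Let $n=3\tau$. The following schedules form an isolating family:*

- *(A) three blocks of length $\tau$;*
- *(B) two blocks of lengths $\tau+1$ and $2\tau-1$;*
- *(C) $t_0$ quiet times followed by one block, for each $0\le t_0<\tau$.*

*Proof.* Suppose that (A) isolates no member of $S$. By (W1) and (W2), two distinct histories with the same (A)-profile are at different vertices at the start of each block. So each $h\in S$ is closed on every block of (A), including a truncated last block. Such an $h$ is determined by $v=v_0$ and by the letters $a_k$ in the words $v\,a_k\,v$ of its complete blocks. We find a schedule on which the profile is injective on $S$.

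If $t\le\tau$, use (C) with $t_0=t-1$. The profile is $w_t$, which determines $v$ and, if $t=\tau$, also $a_1$.

If $t>\tau$, use (B). The first block spells $v\,a_1\,v\,a$ for some letter $a$. If this walk is not closed, its multiset determines $v$. If it is closed, then $v=a^{\tau-1}$ and $a^\tau$ is its only constant window, which again determines $v$. By (W1) we also know the end vertex of the block. Its last letter is $a$, and $a=a_2$ whenever $a_2$ is defined. Each of the two blocks now contains at most one unknown letter, $a_1$ or $a_3$. The multiset of last letters of its edges determines this letter. ∎

**Proof of the negative parts of Theorems 1 and 2.** Apply Lemma 4 to the family of Proposition 2 for Theorem 1, and to that of Proposition 1 for Theorem 2. Sequences that follow these schedules are $d$-persistent, and in the second case they share their changepoints.

By continuity, every law $P$ near $P^0$ has each $\kappa_i^\pi(P)$ in the corresponding convex hull. So $P$ belongs to the model of every $\mathcal G_\pi$.

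For the design, take one context for each sequence in $P^0$, with a new label on every block. List a sequence twice if needed, so that the design is varying. Then $P^0$ corresponds to a parameter of this design under $\mathcal G_\pi$, and all nearby parameters give laws near $P^0$. ∎

**Proof of Theorem 3.** Apply Lemma 4 to Proposition 3, and form a design from $P^0$ as above. Give all quiet times one baseline label, and append $\tau$ baseline steps to each context. A year then has $4\tau$ steps, and all concatenations are $\tau$-persistent. At the parameter that gives $P^0$, the baseline mechanisms are uniform.

Take any nearby parameter under $\mathcal G_\pi$. Let $P'$ be the law of the first $3\tau$ steps given the initial window, and let $R$ be the one-step transition law at the baseline. The law of the infinite series is a product over years, each contributing one factor $P'$ and $\tau$ factors $R$.

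Given $\pi'$, factor $R$ along $\pi'$ into conditionals $R_i$, which are close to uniform. In the finitely many sequences that Lemma 4 provides for $\pi'$ and $i$, replace the uniform mechanism at quiet times by $R_i$. This moves their vectors $\Psi$ only slightly, so their convex hull still contains $\kappa_i^{\pi'}(P')$. Each year, let variable $i$ draw independently from the resulting mixture and then use $R_i$ for $\tau$ steps. This model is $\tau$-persistent, has finitely many regimes, and reproduces every yearly factor. ∎

### E. Proof of Theorem 4

Write $M_H=\prod_iM_{i,H}$, and let $P$ be the true law given the initial window. The law $M_H$ belongs to $\mathcal M_{\tau+2}(\mathcal H)$, where $\mathcal H$ consists of $H$ and all lagged edges.

**The true graph and its supergraphs.** Fix the true numbers of regimes and minimum durations. Consider the switching matrices and mechanisms whose entries are all at least $1-1/T$ times the true ones. Their prior mass is a fixed negative power of $T$. For $T\ge2$, each of them retains at least a fraction $(1-1/T)^{2mT}\ge16^{-m}$ of the probability of any joint hidden and observed path, given its initial state. The uniform initial states cost another constant factor. Hence

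$$-\log M_{G_0}\le-\log P+O(\log T).$$

For every $H$, the ratio $M_H/P$ is a nonnegative martingale, and so is almost surely bounded. The penalty $|H|\sqrt T$ therefore eventually excludes every $H\supsetneq G_0$.

**A violated constraint.** Let $H$ lack the edge $j\to i$ of $G_0$, and let $\pi$ be a topological order of $H$. Put $n=(\tau+1)^2+1$. Let $\Delta_H$ be $\Delta'$ from Appendix B if $j$ precedes $i$, and the sum in Lemma 2(i) otherwise. It is a continuous function of a positive $n$-step law from the zero window, and it vanishes on $\mathcal M_{\tau+2}(\mathcal H)$.

Let $P_\nu$ be the true $n$-step law from the zero window when the hidden states start with joint law $\nu$. Observing the zero state at the zero window updates $\nu$ to a multiple of $\nu D\Pi$. Here $D$ is a positive diagonal matrix and $\Pi$ is the joint transition matrix. The matrix $D\Pi$ is primitive and is a tensor product over the variables. Its normalized left Perron vector $\nu^*$ is thus a product law and is real-analytic in the parameters. We show that $\Delta_H(P_{\nu^*})$ is not identically zero. As the parameter set is connected, it is then nonzero almost everywhere.

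Use (4), with $s=0$, in all regimes of $i$, and make all variables other than $i$ and $j$ uniform. If $j$ precedes $i$, then $\Delta_H=\beta\ne0$.

Otherwise, let regime $k$ of variable $j$ give probability $\varepsilon\xi_k$ to the value $1$ and spread the rest evenly, where $\xi_1=2$ and all other $\xi_k=1$. Let all off-diagonal entries of its switching matrix equal $\eta$. Then

$$Q_i^\pi(x^\sigma)=\prod_{t=1}^n(\alpha+\beta p_t^\sigma),$$

where $p_t^\sigma$ is the predictive probability of $x_{j,t}=1$ along $x^\sigma$. It does not depend on $\alpha$ or $\beta$. So it suffices to show that the coefficient of $\beta^n$ in $\Delta_H$, which is the alternating sum of the products $\prod_tp_t^\sigma$, can be nonzero.

As $\varepsilon\to0$, zeros become uninformative and the $j$-th factor of $\nu^*$ tends to the stationary law of the chain. Write $\xi(t)$ for the value of $\xi$ in the regime at time $t$. Then

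$$\frac{p_t^\sigma}{\varepsilon}\longrightarrow\frac{\mathbb E\big[\xi(t)\prod_s\xi(s)\big]}{\mathbb E\big[\prod_s\xi(s)\big]},$$

where $s$ runs over the pulses before $t$. Now let $\eta\to0$. The regime becomes constant on $[1,n]$, and it is uniform by symmetry. The ratio therefore tends to $\varphi(a_t^\sigma)$, where

$$\varphi(a)=\frac{2^{a+1}+K-1}{2^a+K-1}$$

and $K\ge2$ is the number of regimes of $j$. This function is strictly increasing. By (3), the alternating sum is nonzero for suitably small $\eta$ and $\varepsilon$.

**A linear gap.** Fix parameters with $\Delta_H(P_{\nu^*})\ne0$. For some $\delta>0$, every $n$-step law of $\mathcal M_{\tau+2}(\mathcal H)$ from the zero window is at total variation distance at least $2\delta$ from $P_{\nu^*}$.

By the Perron–Frobenius theorem, the normalized iterates $\nu(D\Pi)^k$ converge to $\nu^*$ uniformly in $\nu$. So there is an $\ell\ge\tau$ such that, after any history followed by $\ell$ zero states, the true law of the next $n$ steps is within $\delta$ of $P_{\nu^*}$. By Lemma 1, it is then at least $\delta$ away from the corresponding conditional law of $M_H$.

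The $\ell$ zero states have true conditional probability bounded away from zero. Hence, after every history, the laws of the next $\ell+n$ steps under $P$ and $M_H$ are at least a fixed distance apart. Their Hellinger affinity is thus at most some $\rho<1$. As in the affinity argument of Barron and Cover (1991), successive conditioning gives

$$\mathbb E_P\sqrt{M_H/P}\le\rho^{\lfloor T/(\ell+n)\rfloor}.$$

By Markov's inequality and the Borel–Cantelli lemma, there is $c>0$ such that $\log(P/M_H)\ge2cT$ for all large $T$, almost surely. Combined with the bound on $M_{G_0}$, this gives $L(H)-L(G_0)\ge cT$ for all large $T$. Since there are finitely many $H$, the theorem follows. ∎
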